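\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,booktabs}

\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hb}{h_{\mathrm{b}}}
\newcommand{\hd}{d_{\mathrm{H}}}
\newcommand{\Csw}{C_{\textsf{HDD-SW}}}
\newcommand{\Cbw}{C_{\textsf{HDD-BW}}}
\newcommand{\Cch}{C_{\textsf{HdChaD}}}
\newcommand{\Isw}{I^{\mathsf{gmi}}_{\textsf{HDD-SW}}}
\newcommand{\Ibw}{I^{\mathsf{gmi}}_{\textsf{HDD-BW}}}
\newcommand{\Iml}{I^{\mathsf{gmi}}_{\textsf{HdChaD-BW}}}

\begin{document}

\title{The Capacity of Coded Modulation with Hard Decision Decoding at Small Symbol Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
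We study the largest rate that any code can achieve when square $M$-QAM is sent over the Gaussian channel, detected symbol by symbol, and decoded by minimum Hamming distance. Sheikh, Graell i Amat, and Liva showed that a redundancy of about $\delta\log(M/\delta)$ bits per symbol suffices for symbol-wise decoding, where $\delta$ is the symbol error probability, and concluded that binary codes are preferable. We prove that, as $\delta\to0$ and uniformly in $M$, the least redundancy is $(1+o(1))\,\delta\log\max\{M,1/\delta\}$. The costs of locating an error and of finding its value therefore do not add, and the known redundancy can be reduced by up to one half. If $M\le\delta^{-(1-\varepsilon)}$ for a fixed $\varepsilon>0$, symbol-wise Hamming decoding even comes within $O(\delta^{1+c})$ of the Shannon capacity of the hard-detected channel, for some $c>0$ that depends on $\varepsilon$. The same holds for any fixed constellation, with $c$ depending on the constellation, and for bit-wise decoding of Gray-labeled square QAM of any size. For optimal codes and small $\delta$, the advantage of bit-wise decoding thus has a threshold at $M=\delta^{-1+o(1)}$. The results are asymptotic, and they place no restriction on linearity or complexity.
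\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{igh-speed} fiber-optic receivers often combine quadrature amplitude modulation (QAM) with a high-rate code and hard decision decoding (HDD) \cite{Smith12}. The detector picks the nearest constellation point, and the decoder then compares codewords by Hamming distance alone. It may count distance in symbols, as with a nonbinary code, or in label bits, as with a binary code. Two basic questions are how much rate the Hamming metric gives up, and which way of counting is better.

Liga \emph{et al.} \cite{Lig17} computed achievable information rates (AIRs) after hard detection and found that they favor nonbinary codes. Sheikh, Graell i Amat, and Liva \cite{SGL17} pointed out that these rates assume a decoder that uses the transition probabilities, which they called hard detection channel-aware decoding (HdChaD). For symbol-wise (SW) Hamming decoding with $M$ points and symbol error probability $\delta$, they derived the generalized mutual information (GMI)
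\begin{equation}\label{eq:gmi}
\Isw=\log M-\hb(\delta)-\delta\log(M-1).
\end{equation}
This rate lay below its bit-wise (BW) counterpart in their computations, and they concluded in favor of binary codes. Hard decision rates with shaped inputs are treated in \cite{Boc17}. As noted in \cite{SGL17}, the GMI need not be the largest achievable rate. The comparison is thus between lower bounds, and it leaves open whether the term $\delta\log(M-1)$ is caused by the decoder or by the code.

The largest achievable rate is a mismatch capacity \cite{CN95,Mer94,Survey}. Rates above the GMI can be obtained from product channels \cite{CN95}, multiple-access codes \cite{Lap96}, and superposition codes \cite{SB15,SMG16}, and these methods can be combined \cite{SSMG15}. Single-letter upper bounds are given in \cite{KG21,SB22}. The bounds do not meet in general. To our knowledge, they have not been matched for hard-detected QAM with $M\geq16$, either to order $\delta$ for fixed $M$ or in the leading term of the redundancy when $M$ grows as a power of $1/\delta$.

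In this paper, we determine the capacity of HDD in the high-rate regime $\delta\to0$. We consider the additive white Gaussian noise (AWGN) channel and allow arbitrary codes. We call $\log M$ minus the rate the \emph{redundancy}. The rate \eqref{eq:gmi} spends about $\log(1/\delta)$ bits on the position of each error and $\log M$ bits on its value. We show that only the larger of the two costs has to be paid. For square QAM, uniformly in $M$,
\begin{equation}\label{eq:main}
\log M-\Csw=(1+o(1))\,\delta\log\max\{M,1/\delta\}
\end{equation}
(Theorem~\ref{thm:max}). When $M$ is of order $1/\delta$, this is half the redundancy of \eqref{eq:gmi}.

We then resolve the next term for smaller constellations. For fixed $\varepsilon>0$ and $M\le\delta^{-(1-\varepsilon)}$, symbol-wise HDD loses only $O(\delta^{1+c})$ against the best channel-aware decoder of the hard decisions, where $c=c(\varepsilon)>0$ (Theorem~\ref{thm:second}). A bound of this form also holds for every fixed constellation (Theorem~\ref{thm:fixed}), and for bit-wise HDD of Gray-labeled square QAM of every size (Theorem~\ref{thm:bw}). Consequently, for Gray-labeled square QAM the two Hamming decoders have the same capacity up to $o(\delta)$ when $M\le\delta^{-(1-\varepsilon)}$, while the bit-wise decoder is better by at least $\delta\log(M\delta)-O(\delta)$ when $M\delta$ is large.

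The reason is that a Hamming decoder must consider all single-symbol changes, but the code does not have to tell all of them apart. We design short inner checks under which the likely errors have distinct syndromes, whereas the many unlikely changes share few syndromes. An outer code protects the syndromes. This architecture goes back to tensor product codes \cite{Wolf65} and can be read as superposition coding on a product channel, as in \cite{SSMG15}. Our contribution is the design of the inner checks. We use Behrend's device of placing lattice points on a sphere \cite{Beh46} and Alon's covering by random independent sets \cite{Alon86}. For related constructions of induced matchings, see \cite{AMS13,HPVZ26}, and for nonlinear codes of fixed minimum distance, see \cite{Yek26}. Our converse bounds are elementary, and one of them uses an auxiliary channel in the spirit of \cite{KG21,SB22}.

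The codes are shown to exist by random binning. We give no efficient decoder, and the exponents $c$ from our proofs are very small. The results therefore do not contradict the comparison of staircase codes in \cite{SGL17}.

\emph{Notation:} Logarithms are to base $2$, $\hb$ is the binary entropy function, $\hd$ is the Hamming distance, and $Q$ is the Gaussian tail function. Blocks of symbols and auxiliary vectors are written in boldface. The notation $O(\cdot)$ refers to sufficiently small $\delta$. Except in Section~\ref{sec:fixed}, its constants do not depend on the constellation.

\section{Preliminaries}

\subsection{Square QAM with Hard Detection}

Let $M=s^2$ with $s\ge2$. After scaling and translation, the constellation is $\cX=\{0,\dots,s-1\}^2$. Let $Z=(Z_1,Z_2)$ be the AWGN sample rounded to the nearest point of $\mathbb{Z}^2$. For input $X$, the hard decision $Y$ is obtained by clipping both coordinates of $X+Z$ to $[0,s-1]$. This defines a discrete memoryless channel $W(y|x)$ on $\cX$.

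Put $p=\Pr\{Z_1\ge1\}$. The function $2Q$ is log-concave and equals $1$ at the origin, so
\begin{equation}\label{eq:tail}
\Pr\{|Z_1|\ge j\}\le(2p)^{2j-1},\qquad j\ge1.
\end{equation}
Two points are \emph{adjacent} if they are at distance $1$. The average degree of the resulting grid is
\[
\Delta=4(1-1/s)\in[2,4).
\]
Let $\delta_x=1-W(x|x)$, and let $\delta$ be its average over $\cX$. Then $\delta=\Delta p-\Delta^2p^2/4$, and hence $p\le\delta\le4p$. Also $\delta_x\le\delta^*\triangleq4p(1-p)$, with equality at interior points. By \eqref{eq:tail},
\begin{equation}\label{eq:W}
\begin{aligned}
W(y|x)&=p+O(p^2)\quad\text{for adjacent }x,y,\\
W(x|x)&=1-\deg(x)\,p+O(p^2),
\end{aligned}
\end{equation}
and the other outputs have total probability $O(p^2)$.

We will cut the constellation into \emph{tiles} of side $t$. Write $x=tu+z$, where $z\in\{0,\dots,t-1\}^2$ is the position within the tile. The tile index $u$ takes at most $M$ values. Let $\chi(z)\in\{0,1\}$ be the parity of $z_1+z_2$. An error is \emph{local} if $X$ and $Y$ are adjacent and lie in the same tile. At most a fraction $1/t$ of the grid edges join different tiles. Thus, for uniform $X$,
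\begin{equation}\label{eq:nonlocal}
\Pr\{\text{a nonlocal error occurs}\}=O(\delta/t+\delta^2).
\end{equation}

\subsection{Coded Modulation with Hard Decision Decoding}

Let $d$ be an integer-valued metric on $\cX$, extended additively to blocks. Note that $d\ge\hd$. A code is any subset of $\cX^n$, used with equiprobable codewords. If $\bm x$ is sent and $\bm y$ is detected, a decoding error occurs when another codeword $\bm x'$ has $d(\bm x',\bm y)\le d(\bm x,\bm y)$. The capacity $C_d$ is the supremum of the rates achievable with vanishing error probability. Breaking ties uniformly at random changes the error probability by a factor of at most two, so it gives the same capacity.

We write $\Csw$ for $C_d$ with $d=\hd$. If $s$ is a power of two, we label each coordinate by the binary reflected Gray code, which gives $m=\log M$ bits per point. We write $\Cbw$ for $C_d$ when $d$ is the Hamming distance between labels. Both capacities are at most the Shannon capacity of $W$, which we denote by $\Cch$. Finally, put
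\begin{equation}\label{eq:Rstar}
R^\star\triangleq\log M-\delta\log\frac{e\Delta}{\delta}.
\end{equation}

\section{Achievable Information Rates from Inner Checks}

In this section, $(X,Y)$ is any pair of random variables on a finite set $\cX$ with an integer-valued metric $d$. Blocks $(\bm X,\bm Y)$ consist of independent copies of $(X,Y)$.

\subsection{Binning}

We call a redundancy $r$ \emph{sufficient} for $(X,Y,d)$ if, for every $r'>r$ and all large $n$, there is a map $f_n$ on $\cX^n$ with at most $2^{nr'}$ values such that the probability of the event
\begin{equation}\label{eq:event}
\exists\,\bm x'\ne\bm X:\ f_n(\bm x')=f_n(\bm X),\ d(\bm x',\bm Y)\le d(\bm X,\bm Y)
\end{equation}
tends to zero. The following facts are standard.

\begin{lemma}\label{lem:bin}
(a) If $X$ is uniform and $r$ is sufficient, then $C_d\ge\log|\cX|-r$.

(b) Suppose that $\cX$ is a product of several alphabets and that $d$ is a sum of metrics on the factors. Then a sum of sufficient redundancies for the components of $(X,Y)$ is sufficient for $(X,Y,d)$. The components need not be independent.

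(c) If $X,Y$ are binary and $\epsilon=\Pr\{X\ne Y\}<1/2$, then $\hb(\epsilon)$ is sufficient for $d=\hd$.
\end{lemma}

\begin{IEEEproof}
(a) Regard the level sets of $f_n$ as codes. Given its level set, $\bm X$ is uniform on it. If \eqref{eq:event} has probability $\eta_n$, the level sets with error probability above $4\eta_n$ have total probability at most $1/4$. Those with fewer than $\frac12|\cX|^n2^{-nr'}$ elements have total probability at most $1/2$. Some level set is of neither kind.

(b) Use the tuple of the component maps. Suppose that \eqref{eq:event} occurs in no component. Then any other word with the same tuple is at least as far from $\bm Y$ as $\bm X$ is in every component, and strictly farther in one.

(c) With probability tending to one, the ball of radius $\hd(\bm X,\bm Y)$ around $\bm Y$ has at most $2^{n(\hb(\epsilon)+o(1))}$ points. Choose $f_n$ at random and apply the union bound.
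\end{IEEEproof}

\subsection{Two-Level Codes}

An \emph{inner check} of length $L$ is a list of maps $\phi_1,\dots,\phi_L$ from $\cX$ to an abelian group. The \emph{syndrome} of $\bm x\in\cX^L$ is $\Phi(\bm x)=\sum_i\phi_i(x_i)$. Altering one symbol of $\bm y\in\cX^L$ changes its syndrome by an element of
\[
\cD(\bm y)=\{\phi_i(x')-\phi_i(y_i):1\le i\le L,\ x'\ne y_i\}.
\]
A pair $(\bm x,\bm y)$ of blocks of length $L$ is \emph{clean} in two cases: if $\bm x=\bm y$, or if $d(\bm x,\bm y)=1$ and no $\bm x'\ne\bm x$ with $\hd(\bm x',\bm y)\le1$ has the syndrome of $\bm x$. For a clean pair,
\begin{equation}\label{eq:clean}
\bm x'\ne\bm x,\ \Phi(\bm x')=\Phi(\bm x)\ \Longrightarrow\ d(\bm x',\bm y)\ge d(\bm x,\bm y)+1.
\end{equation}

\begin{lemma}\label{lem:two}
Suppose that an inner check of length $L$ and positive numbers $\tau,\lambda$, and $\beta\le1/5$ satisfy
\begin{gather*}
\E\,d(X,Y)\le\tau,\qquad \E|\cD(\bm Y)|\le L\lambda,\\
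\E\big[d(\bm X,\bm Y)\,\mathbf 1\{(\bm X,\bm Y)\text{ is not clean}\}\big]\le L\beta.
\end{gather*}
Then the following redundancy is sufficient:
\begin{equation}\label{eq:two}
\tau\log\frac{e(\lambda+\tau)}{\tau}+4\beta\log\frac{e|\cX|}{4\beta}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may take $n=NL$, since fewer than $L$ leftover symbols can be appended to $f_n$ at no cost in rate. Split each word into $N$ blocks, indexed by $b$, and let $\bm\Phi$ give the sequence of their syndromes. Put $d_b=d(\bm X_b,\bm Y_b)$. Let $\mathcal F$ be the set of blocks that are not clean, and put $B=\sum_{b\in\mathcal F}d_b$. Fix a small $\eta>0$. With probability tending to one,
\begin{gather*}
\sum_bd_b\le T\triangleq\lfloor n(\tau+\eta)\rfloor,\qquad B\le n(\beta+\eta),\\
V\triangleq\sum_b|\cD(\bm Y_b)|\le n(\lambda+\eta).
\end{gather*}
Assume these bounds, and consider the set of competitors $\mathcal B=\{\bm x':d(\bm x',\bm Y)\le d(\bm X,\bm Y)\}$.

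We first count the syndrome sequences of the competitors. Each $\bm x'\in\mathcal B$ differs from $\bm Y$ in at most $T$ symbols. Hence $\bm\Phi(\bm x')-\bm\Phi(\bm Y)$ is determined by a multiset of at most $T$ elements of the disjoint union of the sets $\cD(\bm Y_b)$. Therefore
\begin{equation}\label{eq:count1}
|\bm\Phi(\mathcal B)|\le\binom{V+T}{T}\le\Big(\frac{e(V+T)}{T}\Big)^T.
\end{equation}

Next, consider $\bm x'\in\mathcal B$ with $\bm\Phi(\bm x')=\bm\Phi(\bm X)$. Put $d_b'=d(\bm x_b',\bm Y_b)$, and let $\mathcal K$ be the set of clean blocks in which $\bm x'$ differs from $\bm X$. Membership in $\mathcal B$ means that
\[
\sum_{b\in\mathcal K}(d_b'-d_b)+\sum_{b\in\mathcal F}d_b'\le B.
\]
By \eqref{eq:clean}, $|\mathcal K|\le B$. Since $d_b\le1$ on $\mathcal K$, we obtain
\[
\hd(\bm x',\bm X)\le\sum_{b\in\mathcal K\cup\mathcal F}(d_b'+d_b)\le B+2|\mathcal K|+B\le4B.
\]
The number of such $\bm x'$ is thus at most
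\begin{equation}\label{eq:count2}
\Big(\frac{e|\cX|}{4(\beta+\eta)}\Big)^{4n(\beta+\eta)}.
\end{equation}

Let $r_1$ and $r_2$ exceed the first and second terms of \eqref{eq:two}, respectively. Set $f_n(\bm x)=(g_1(\bm\Phi(\bm x)),g_2(\bm x))$, where $g_1,g_2$ are uniformly random maps with $\lfloor2^{nr_1}\rfloor$ and $\lfloor2^{nr_2}\rfloor$ values. The event \eqref{eq:event} requires a collision under $g_1$ with another sequence counted in \eqref{eq:count1}, or under $g_2$ with another word counted in \eqref{eq:count2}. For small enough $\eta$, both have vanishing probability. Some choice of $g_1,g_2$ is at least as good as the average.
\end{IEEEproof}

If all single-symbol changes have different syndromes, then $\lambda\ge M-1$, and the first term of \eqref{eq:two} is essentially the redundancy of \eqref{eq:gmi}. Our aim is to reduce $\lambda$ while keeping $\beta$ small.

A toy example shows how this can happen. Let a symbol be a pair of bits, and suppose that an error always flips both. Arrange $L$ symbols in a square array. Take as syndrome the row parities of the first bits and the column parities of the second bits. The $L$ single errors that can occur each have a syndrome of their own. The other $2L$ single-symbol changes share only $2\sqrt L$ syndromes. Thus $\lambda$ drops from $3$ to $1+2/\sqrt L$.

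\section{Capacity with Symbol-Wise Decoding}

\subsection{Upper Bounds}

Both bounds use the following fact \cite{CK11}. The capacity of a channel $V$ is at most $\max_xD(V(\cdot|x)\|P)$ for every measure $P$ on its outputs of total mass at most one.

\begin{prop}\label{prop:shannon}
For square QAM,
\[
\Cch\le R^\star+O\big(\delta^2\log^2(1/\delta)\big).
\]
\end{prop}

\begin{IEEEproof}
Let $H_x$ be the entropy of $W(\cdot|x)$, with average $\bar H$ and maximum $H^*$. Take $P(y)=2^{-H_y}/K$, where $K=\sum_y2^{-H_y}$. Then
\begin{align*}
D(W(\cdot|x)\|P)&=\log K+\sum_{y\ne x}W(y|x)(H_y-H_x)\\
&\le\log K+\delta^*H^*.
\end{align*}
Using $e^{-v}\le1-v+v^2/2$ for $v\ge0$ to bound $K$, we get
\begin{equation}\label{eq:dual}
\Cch\le\log M-\bar H+(H^*)^2+\delta^*H^*.
\end{equation}
Given $X$, the output is a function of $Z$. Hence \eqref{eq:tail} gives $H^*\le H(Z)=O(p\log(1/p))$. Keeping only the terms \eqref{eq:W} in $H_x$ gives
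\[
\bar H\ge\Delta p\log(e/p)-O(p^2\log(1/p)).
\]
The claim follows from $\Delta p=\delta+O(\delta^2)$.
\end{IEEEproof}

\begin{prop}\label{prop:erasure}
For square QAM with $\delta^*\le1/2$,
\[
\Csw\le(1-\delta^*)\log M+\log\frac{1+8\delta^*}{1-\delta^*}.
\]
\end{prop}

\begin{IEEEproof}
Let $V$ be the channel that outputs $X$ if $Y=X$ and an erasure ``?'' otherwise. A codeword that agrees with the transmitted one in all unerased positions is at least as close to $\bm Y$ as the transmitted one. Thus, whenever the Hamming decoder succeeds, only one codeword is consistent with the output of $V$. It follows that $\Csw$ is at most the capacity of $V$.

Put $R=(1-\delta^*)\log M+\log(1+8\delta^*)$ and $w_x=2^{-R/(1-\delta_x)}$. Let $P(?)=\delta^*$ and $P(x)=(1-\delta^*)w_x$. At interior points, $(1+8\delta^*)w_x\le1/M$. At the at most $4\sqrt M$ boundary points, $(1+8\delta^*)w_x\le M^{\delta^*}/M$. By convexity, $M^{\delta^*}-1\le2\delta^*(\sqrt M-1)$. Hence $\sum_xw_x\le1$, and $P$ has mass at most one. Finally,
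\begin{align*}
D(V(\cdot|x)\|P)&=R+\delta_x\log\frac{\delta_x}{\delta^*}+(1-\delta_x)\log\frac{1-\delta_x}{1-\delta^*}\\
&\le R-\log(1-\delta^*),
\end{align*}
which is the stated bound.
\end{IEEEproof}

\subsection{Square QAM of Arbitrary Size}

We now show that the stronger of these two bounds gives the leading term of the redundancy.

\begin{theorem}\label{thm:max}
There are absolute constants $K_0,\delta_0>0$ such that, for every square $M$-QAM on the AWGN channel with $\delta\le\delta_0$,
\[
\delta\,(\Lambda-K_0)\le\log M-\Csw\le\delta\,\big(\Lambda+K_0\sqrt\Lambda\big),
\]
where $\Lambda=\log\max\{M,1/\delta\}$.
\end{theorem}

\begin{IEEEproof}
The left inequality follows from Propositions~\ref{prop:shannon} and~\ref{prop:erasure}, since $\delta\le\delta^*\le4\delta$. If $\Lambda\ge\log^2(1/\delta)$, the right inequality follows from the achievability of \eqref{eq:gmi} and $\hb(\delta)\le\delta\log(e/\delta)$. Assume from now on that $\Lambda<\log^2(1/\delta)$.

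Put $k=\lceil\sqrt\Lambda\rceil$ and $D=2^k$. The box $\{1,\dots,D\}^k$ has at least $\max\{M,1/\delta\}$ points, and their squared norms take at most $kD^2$ values. It therefore contains
\[
L=\big\lceil1/(\delta kD^2)\big\rceil
\]
distinct points $\bm a_1,\dots,\bm a_L$ of equal norm. Use tiles of side $t=D$, and let $\bm g$ be any injection from the tile indices to the box. For $x=tu+z$, define
\begin{equation}\label{eq:sphere}
\phi_i(x)=\big(\chi(z)\bm a_i+\bm g(u),\ \langle\bm a_i,\bm g(u)\rangle,\ z\big),
\end{equation}
with values in $\mathbb Z^k\times\mathbb Z\times\mathbb Z^2$.

We claim that a pair $(\bm x,\bm y)$ whose only error is a local one is clean. If the error is in position $i$, then
\[
\Phi(\bm x)-\Phi(\bm y)=(\pm\bm a_i,0,v),
\]
where $v=x_i-y_i$ is a unit vector. In particular, $\Phi(\bm y)\ne\Phi(\bm x)$. Suppose that $\bm x'$ differs from $\bm y$ only in position $j$ and that $\Phi(\bm x')=\Phi(\bm x)$. Let $u'$ and $u''$ be the tiles of $x_j'$ and $y_j$, and put $\bm w=\bm g(u')-\bm g(u'')$. By the third component of \eqref{eq:sphere}, the positions of $x'_j$ and $y_j$ within their tiles differ by $v$, so they have opposite parity. The first two components then give
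\[
\pm\bm a_j+\bm w=\pm\bm a_i,\qquad\langle\bm a_j,\bm w\rangle=0,
\]
for some choice of the two signs. Hence $\|\bm a_i\|^2=\|\bm a_j\|^2+\|\bm w\|^2$, which forces $\bm w=\bm0$. The entries of $\bm a_i$ and $\bm a_j$ are positive, so $j=i$. Since $u'=u''$, we get $x_i'=y_i+v=x_i$. This proves the claim.

Apply Lemma~\ref{lem:two} with uniform $X$, $d=\hd$, and $\tau=\delta$. An error lies in a block that is not clean only if it is nonlocal or the block contains a second error. By \eqref{eq:nonlocal}, the probability of such an error in a given position is at most
\[
L\delta^2+O(\delta/D+\delta^2)=O(\delta/\Lambda).
\]
We may thus take for $\beta$ a constant multiple of $\delta/\Lambda$. Since $\log(eM/(4\beta))=O(\Lambda)$, the second term of \eqref{eq:two} is $O(\delta)$.

The three components of an element of $\cD(\bm y)$ take at most $(4D)^k$, $3kD^2$, and $4D^2$ values. Since $L\delta\ge1/(kD^2)$, we may take
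\[
\lambda/\delta=12k^2D^6(4D)^k=2^{\Lambda+O(\sqrt\Lambda)}.
\]
The first term of \eqref{eq:two} is then $\delta(\Lambda+O(\sqrt\Lambda))$. Lemma~\ref{lem:bin}(a) completes the proof.
\end{IEEEproof}

\subsection{Square QAM below the Threshold}

To reach $R^\star$ within $o(\delta)$, we need $\lambda=\Delta+o(1)$. All unlikely changes together must then have far fewer syndromes than the likely ones. The next definition expresses this property.

\begin{mydef}\label{def:sep}
A \emph{$(\nu,S)$-separator} of a finite graph is a random map $\phi$ from its vertices to an abelian group, with finitely many realizations, such that:
\begin{enumerate}
\item[(i)] a fixed set $\cN$ with $|\cN|\le\nu$ always contains $\phi(x)-\phi(y)$ when $x$ and $y$ are nonadjacent, including when $x=y$;
\item[(ii)] for adjacent $x$ and $y$, the difference $\phi(x)-\phi(y)$ takes each value with probability at most $1/S$;
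\item[(iii)] $\phi$ is always injective on the neighbors of each vertex.
\end{enumerate}
\end{mydef}

The restriction of a separator to an induced subgraph is a separator with the same parameters.

\begin{lemma}\label{lem:sep}
In the setting of Lemma~\ref{lem:two}, let $\E\,d(X,Y)\le\tau$. Let $\Gamma$ be a graph on $\cX$ of maximum degree $\Delta_{\max}$, with $d=1$ on its edges. If $\Gamma$ has a $(\nu,S)$-separator, then for every $L$ some inner check of length $L$ satisfies the expectation bounds of Lemma~\ref{lem:two} with
\begin{align*}
\lambda&=\E\deg_\Gamma(Y)+\nu/L,\\
\beta&=\beta_0+L\tau^2+\tau(\nu+L\Delta_{\max})/S,
\end{align*}
where $\beta_0=\E[d(X,Y)\mathbf1\{X,Y\text{ nonadjacent in }\Gamma\}]$.
\end{lemma}

\begin{IEEEproof}
Let $\phi_1,\dots,\phi_L$ be independent copies of the separator. By (i), $|\cD(\bm y)|\le\nu+\sum_i\deg_\Gamma(y_i)$ for every realization. This gives $\lambda$.

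For $\beta$, consider the contribution of position $i$. Errors that are not along edges contribute at most $\beta_0$. Errors along edges that share the block with another error contribute at most $L\tau^2$. It remains to treat a fixed pair $(\bm x,\bm y)$ whose only error is along an edge in position $i$. Put $g=\phi_i(x_i)-\phi_i(y_i)$. By (i) and (iii), the pair is clean unless $g\in\cN$, or $g=\phi_j(x')-\phi_j(y_j)$ for some $j\ne i$ and some neighbor $x'$ of $y_j$. By (ii) and independence, this has probability at most $(\nu+L\Delta_{\max})/S$. The bound on $\beta$ thus holds on average, and hence for some realization.
\end{IEEEproof}

The main construction is the following. It is proved in the Appendix.

\begin{lemma}\label{lem:grid}
For every $\varepsilon\in(0,1)$ there is $\gamma\in(0,1)$ such that, for all sufficiently large $S$, the disjoint union of $\lceil S^{1-\varepsilon}\rceil$ square grids of side $\lceil S^\gamma\rceil$ has an $(S^{1-\gamma},S)$-separator.
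\end{lemma}

\begin{theorem}\label{thm:second}
For every $\varepsilon\in(0,1)$ there are $c,\delta_0>0$ such that, for every square $M$-QAM on the AWGN channel with $\delta\le\delta_0$ and $M\le\delta^{-(1-\varepsilon)}$,
\[
R^\star-\delta^{1+c}\le\Csw\le\Cch\le R^\star+\delta^{1+c}.
\]
\end{theorem}

\begin{IEEEproof}
Take $\gamma$ from Lemma~\ref{lem:grid}, and put $S=1/\delta$ and $t=\lceil S^\gamma\rceil$. Let $\Gamma$ join adjacent points of the same tile. There are at most $M\le S^{1-\varepsilon}$ tiles, so $\Gamma$ is an induced subgraph of the graph in Lemma~\ref{lem:grid}. Apply Lemma~\ref{lem:sep} with uniform $X$, $d=\hd$, $\tau=\delta$, and $L=\lceil S^{1-\gamma/2}\rceil$. We have $\E\deg_\Gamma(Y)\le\Delta+4\delta$, and $\beta_0=O(\delta^{1+\gamma})$ by \eqref{eq:nonlocal}. We may therefore take
\begin{equation}\label{eq:params}
\lambda=\Delta+O(\delta^{\gamma/2}),\qquad\beta=\Theta(\delta^{1+\gamma/2}).
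\end{equation}
Since $M\le1/\delta$, the redundancy \eqref{eq:two} becomes
\begin{equation}\label{eq:red}
\delta\log\frac{e\Delta}{\delta}+O\Big(\delta^{1+\gamma/2}\log\frac1\delta\Big).
\end{equation}
Lemma~\ref{lem:bin}(a) and Proposition~\ref{prop:shannon} give the claim with $c=\gamma/3$.
\end{IEEEproof}

\subsection{Arbitrary Fixed Constellations}\label{sec:fixed}

For fixed $M$, the grid structure is not needed.

\begin{theorem}\label{thm:fixed}
Fix any constellation of $M\ge2$ points in $\mathbb C$, used on the AWGN channel with nearest-point detection. Let $\delta$ be its symbol error probability for uniform input, and let $\Delta$ in \eqref{eq:Rstar} be the average number of neighbors at the minimum distance. There is $c>0$, depending on the constellation, such that both $\Csw$ and $\Cch$ equal $R^\star+O(\delta^{1+c})$ as the noise variance tends to zero.
\end{theorem}

\begin{IEEEproof}
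Let $\Gamma$ join the points at the minimum distance $d_0$. Put $p=Q(d_0/(2\sigma))$, where $\sigma^2$ is the noise variance per real dimension. Fix an input $x$. For $y\ne x$, let $\mathcal H_y$ be the closed half-plane of points at least as close to $y$ as to $x$. It meets the closed disc of radius $d_0/2$ around $x$ only if $y$ is adjacent to $x$, and then only at $(x+y)/2$. Thus $\mathcal H_y$ misses the disc for nonadjacent $y$, and so does $\mathcal H_y\cap\mathcal H_{y'}$ for $y\ne y'$. Each of these finitely many closed sets contains the received point with probability $O(p^{1+\gamma})$, for some $\gamma\in(0,1)$. It follows that \eqref{eq:W} holds with error terms $O(p^{1+\gamma})$ and that all other transitions have probability $O(p^{1+\gamma})$. In particular, $\delta=\Delta p+O(p^{1+\gamma})$. The bound \eqref{eq:dual}, with $\delta^*=\max_x\delta_x$, now gives
\[
\Cch\le R^\star+O(\delta^{1+\gamma}\log(1/\delta)).
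\]

For achievability, number the points $0,\dots,M-1$. This numbering is a proper coloring $\chi_1$ of $\Gamma$. For each pair of distinct nonadjacent points, form another proper coloring by giving one of them the number of the other. Let $\chi_1,\dots,\chi_\ell$ be all these colorings. Choose a prime $q\in[\delta^{-1/\ell},2\delta^{-1/\ell}]$, which exceeds $M$ for small $\delta$. With $b_1,\dots,b_\ell$ independent and uniform on $\mathbb F_q$, put
\[
\phi(x)=\big(b_1\chi_1(x),\dots,b_\ell\chi_\ell(x),x\big)\in\mathbb F_q^\ell\times\mathbb Z_M.
\]
For adjacent points, the first $\ell$ coordinates of the difference are jointly uniform. For nonadjacent points, one of them vanishes. Since $\phi$ is injective, it is an $(M\ell q^{\ell-1},q^\ell)$-separator. Lemma~\ref{lem:sep} with $L=\lceil\delta^{-1+1/(2\ell)}\rceil$ gives
\[
\lambda=\Delta+O(\delta^{1/(2\ell)}),\qquad\beta=O(\delta^{1+\gamma}+\delta^{1+1/(2\ell)}).
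\]
By Lemmas~\ref{lem:two} and~\ref{lem:bin}(a), any positive $c<\min\{\gamma,1/(2\ell)\}$ will do.
\end{IEEEproof}

\section{Capacity with Bit-Wise Decoding}

A comparison of the two decoders also requires the bit-wise capacity. Here no restriction on the constellation size is needed. The bit-wise metric is a sum over bit levels, so the reliable levels can be coded separately, as in \cite{Lap96,SGL17}.

\begin{theorem}\label{thm:bw}
There are absolute constants $c,\delta_0>0$ with the following property. For every $M$ that is a power of $4$, Gray-labeled square $M$-QAM on the AWGN channel with $\delta\le\delta_0$ satisfies
\[
R^\star-\delta^{1+c}\le\Cbw\le\Cch\le R^\star+\delta^{1+c}.
\]
\end{theorem}

\begin{IEEEproof}
Take $\gamma$ from Lemma~\ref{lem:grid} for $\varepsilon=1/2$, and put $S=1/\delta$. Let $t=2^j$ be the largest power of two not exceeding $\min\{s,S^\gamma\}$. Number the Gray bits of one coordinate so that bit $i\ge0$ changes between $a-1$ and $a$ exactly when $a$ is an odd multiple of $2^i$. Bits $0,\dots,j-1$ of $a$ form the Gray label of its \emph{folded} value. This value is $a\bmod t$ if $\lfloor a/t\rfloor$ is even, and $t-1-(a\bmod t)$ otherwise.

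Let $X$ be uniform, and fold both coordinates of $X$ and $Y$ to obtain $X'$ and $Y'$. Then $X'$ is uniform on the grid $\Gamma$ of side $t$. Let $d'$ be the Hamming distance between Gray labels on this grid. The bit-wise metric is the sum of $d'$ and the Hamming metrics of the bits $i\ge j$ of both coordinates. By Lemma~\ref{lem:bin}(b), we may treat these components separately.

Put $\zeta=|Z_1|+|Z_2|$. Each unit step changes one label bit, so $d'(X',Y')\le\zeta$. If $\zeta\le1$, then $X'$ and $Y'$ are equal or adjacent. By \eqref{eq:tail}, $\E[\zeta\mathbf1\{\zeta\ge2\}]=O(\delta^2)$. For $(X',Y',d')$ we may thus take $\tau=\delta+O(\delta^2)$, and $\beta_0=O(\delta^2)$. Moreover,
\[
\E\deg_\Gamma(Y')\le4(1-1/t)+4\delta\le\Delta+4\delta.
\]
By Lemma~\ref{lem:grid}, $\Gamma$ has an $(S^{1-\gamma},S)$-separator. Lemma~\ref{lem:sep} with $L=\lceil S^{1-\gamma/2}\rceil$ again gives \eqref{eq:params}. Since $t^2\le\delta^{-2}$, the redundancy \eqref{eq:red} is sufficient for the folded component.

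Bits $i\ge j$ exist only if $t<s$, in which case $t>S^\gamma/2$. Bit $i$ changes at $s/2^{i+1}$ boundaries. Given $Z_1$, at most $|Z_1|$ values of the first coordinate are carried across each boundary, and likewise for the second coordinate. The error probability of this bit is therefore at most $2^{-i-1}\E|Z_1|=O(\delta2^{-i})$. By Lemma~\ref{lem:bin}(c), a sufficient total redundancy for these bits is
\[
O\Big(\sum_{i\ge j}\delta2^{-i}\log\frac{2^i}{\delta}\Big)=O\Big(\delta^{1+\gamma}\log\frac1\delta\Big).
\]
Lemma~\ref{lem:bin}(a) and Proposition~\ref{prop:shannon} give the claim with $c=\gamma/3$.
\end{IEEEproof}

\section{Comparison of the Decoders}

In this section, the constellation is Gray-labeled square QAM. Besides \eqref{eq:gmi}, the rates considered in \cite{SGL17} include
\[
\Ibw=m-m\hb(\bar\epsilon),\qquad\Iml=m-\sum_{i=1}^m\hb(\epsilon_i),
\]
where $\epsilon_i$ is the error probability of bit level $i$ and $\bar\epsilon$ is the average of the $\epsilon_i$.

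\subsection{Fixed Constellation Size}

Let $w_i$ be the fraction of grid edges along which bit $i$ changes. For fixed $M$, we have $\epsilon_i=w_i\delta+O(\delta^2)$. By Theorem~\ref{thm:second}, the losses of $\Isw$, $\Ibw$, and $\Iml$ relative to $\Cch$, divided by $\delta$, tend to
\[
\log\frac{M-1}{\Delta},\qquad\log\frac m\Delta,\qquad\sum_iw_i\log\frac1{w_i}-\log\Delta,
\]
respectively. Table~\ref{tab} evaluates these limits for the three constellations of \cite{SGL17}. For each of them, at sufficiently high signal-to-noise ratio, symbol-wise HDD achieves a higher rate than both bit-wise GMIs.

\begin{table}[!t]
\caption{Limit of $(\Cch-R)/\delta$ as $\delta\to0$, in Bits per Symbol Error}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Rate $R$ & 16-QAM & 64-QAM & 256-QAM\\
\midrule
$\Isw$ & 2.32 & 4.17 & 6.09\\[2pt]
$\Ibw$ & 0.42 & 0.78 & 1.09\\[2pt]
$\Iml$ & 0.33 & 0.57 & 0.73\\
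\midrule
$\Csw$ & 0 & 0 & 0\\
$\Cbw$ & 0 & 0 & 0\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Growing Constellation Size}

\begin{corollary}
Let $\delta\to0$, and let $M$ be a power of $4$ that may depend on $\delta$.

(a) If $M\le\delta^{-(1-\varepsilon)}$ for a fixed $\varepsilon>0$, then $\Cbw-\Csw=o(\delta)$.

(b) For all $M$, we have $\Cbw-\Csw\ge\delta\log(M\delta)-O(\delta)$.

(c) If $\log M/\log(1/\delta)\to\kappa<\infty$, then
\[
\frac{\log M-\Csw}{\log M-\Cbw}\to\max\{1,\kappa\}.
\]
\end{corollary}

\begin{IEEEproof}
Part (a) follows from Theorems~\ref{thm:second} and~\ref{thm:bw}. Theorem~\ref{thm:bw} also gives $\log M-\Cbw=\delta\log(1/\delta)+O(\delta)$. Together with Theorem~\ref{thm:max}, this proves (b) and (c).
\end{IEEEproof}

By (b), Theorem~\ref{thm:second} fails if the exponent $1-\varepsilon$ is replaced by any number greater than $1$. If the capacities in (c) are replaced by $\Isw$ and $\Ibw$, the limit becomes $1+\kappa$, so the GMIs do not reveal the threshold.

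\section{Conclusion}

For square QAM on the AWGN channel with small symbol error probability, we found the leading term of the least redundancy of symbol-wise HDD for every constellation size. We found the next term for $M\le\delta^{-(1-\varepsilon)}$, and for bit-wise HDD with Gray labeling for every size. Below the threshold $M=\delta^{-1+o(1)}$, the penalty of the nonbinary Hamming metric can be removed by the choice of the code, up to $o(\delta)$. Above it, no code for the symbol-wise decoder can match the best codes for the bit-wise decoder.

We have not determined the exact order of $\Cch-\Csw$ below the threshold. It also remains open whether codes that are linear over the field of order $M$ can attain \eqref{eq:main}, and how much of the gain is available with low complexity at the error probabilities of deployed systems.

\appendices
\section{Proof of Lemma~\ref{lem:grid}}

Write a vertex as $(u,z)$, where $u$ identifies the grid and $z$ is the position in it. The separator has three components. The first confines the differences between different grids to a small set. The second does the same for nonadjacent positions. The third ensures condition (iii) of Definition~\ref{def:sep}.

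We first fix constants that depend only on $\varepsilon$. Choose an integer $J\ge6$ with
\begin{equation}\label{eq:J}
J-5\ge(1-\varepsilon/2)(J+\log J).
\end{equation}
Put $D=2^J$, $A=JD$, and $\alpha=1/(J^2A^4)$. Fix a prime $q>2^{600}$ and a number $\mu\in(0,\alpha]$ with $q^\mu\le A^{\varepsilon/4}$. Let $k$ be a large multiple of $A$, and put $\ell=\lceil\mu k\rceil$.

\subsection{Different Grids}

Let $\bm a\in\{1,\dots,A\}^k$ contain each value exactly $k/A$ times. Exactly $(1-2/J)k$ coordinates satisfy $D<a_i\le A-D$. Consider the vectors $\bm g\in\{0,\dots,D-1\}^k$ supported on these coordinates. There are $2^{(J-2)k}$ of them, and $\langle\bm a,\bm g\rangle$ takes at most $ADk$ values. Keep the vectors with the most frequent value. From these, greedily select a set $\mathcal G$ with pairwise Hamming distances greater than $k/J$. Each selection removes at most $2^kD^{k/J}=4^k$ candidates. For large $k$, \eqref{eq:J} gives
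\begin{equation}\label{eq:G}
|\mathcal G|\ge\frac{2^{(J-4)k}}{ADk}\ge2^{(J-5)k}\ge A^{(1-\varepsilon/2)k}.
\end{equation}

Let $\bm w$ be the difference of two distinct elements of $\mathcal G$. By the choice of the support, $\bm a\pm\bm w\in\{1,\dots,A\}^k$. Since $\langle\bm a,\bm w\rangle=0$ and $\|\bm w\|^2>k/J$, both vectors lie in
\[
\mathcal V=\big\{\bm v\in\{1,\dots,A\}^k:\|\bm v\|^2\ge\|\bm a\|^2+k/J\big\}.
\]
For a uniformly random $\bm v\in\{1,\dots,A\}^k$, the mean of $\|\bm v\|^2$ is $\|\bm a\|^2$. Hoeffding's inequality \cite{Hoe63} therefore gives $|\mathcal V|\le A^ke^{-2\alpha k}$. The set
\[
\cN_1=\mathcal V\cup(-\mathcal V)\cup\{-D+1,\dots,D-1\}^k
\]
is invariant under coordinate permutations and contains $\bm 0$, $\bm w$, and $\pm\bm a+\bm w$. For large $k$,
\[
|\cN_1|\le2A^ke^{-2\alpha k}+(2D)^k\le A^k2^{-\alpha k}.
\]

Suppose that there are at most $|\mathcal G|$ grids, and assign distinct vectors $\bm g(u)\in\mathcal G$ to them. Let $\pi$ be a uniformly random permutation of the $k$ coordinates, and define
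\[
\psi_1(u,z)=\pi\big(\chi(z)\bm a+\bm g(u)\big).
\]
For vertices in different grids, the difference of $\psi_1$ lies in $\cN_1$. For vertices in the same grid, it is $\bm0$ or $\pm\pi(\bm a)$. All differences thus lie in a fixed set $\mathcal A_1$ of size at most $3A^k$. For adjacent vertices, the difference is $\pi(\bm a)$ up to a fixed sign. It is then uniform on at least $A^k/(k+1)^A$ values, by the usual lower bound on the size of a type class \cite{CK11}.

\subsection{Nonadjacent Positions}

Suppose that the side $t$ of the grids is at most $2^{\ell/10^6}$. We use random independent sets as in \cite{Alon86}. Mark each position independently with probability $1/5$. Give a position the color $2$ if it is marked and none of its neighbors is marked. Otherwise, give it the color $\chi(z)$. This coloring is proper. Two distinct nonadjacent positions both receive the color $2$ with probability at least $5^{-2}(4/5)^8>1/150$.

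Draw $\ell$ such colorings independently. By Hoeffding's inequality, a given nonadjacent pair has equal colors in fewer than $\ell/300$ of them with probability at most $e^{-\ell/45000}$. Since $t^4e^{-\ell/45000}<1$, we can fix proper colorings $\chi_1,\dots,\chi_\ell$ in which every nonadjacent pair has equal colors at least $\ell/300$ times.

Let $b_1,\dots,b_\ell$ be uniform on $\mathbb F_q$, independent of each other and of $\pi$. Define
\[
\psi_2(u,z)=\big(b_1\chi_1(z),\dots,b_\ell\chi_\ell(z)\big).
\]
For adjacent positions, the difference of $\psi_2$ is uniform on $\mathbb F_q^\ell$. For nonadjacent or equal positions, it lies in the set $\cN_2$ of vectors with at least $\ell/300$ zeros, and
\[
|\cN_2|\le2^\ell q^{\ell-\ell/300}\le q^\ell2^{-\ell}.
\]

\subsection{Combining the Components}

Let $\psi_3(u,z)=z_1+2z_2\bmod5$, and put $\phi=(\psi_1,\psi_2,\psi_3)$. The neighbors of a vertex have distinct values of $\psi_3$, so condition (iii) holds. Put $T_k=A^kq^\ell$. For adjacent vertices, each value of the difference of $\phi$ has probability at most $(k+1)^A/T_k$. Nonadjacent vertices lie in different grids, or have nonadjacent or equal positions. Their difference therefore lies in
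\[
\cN=\big((\cN_1\times\mathbb F_q^\ell)\cup(\mathcal A_1\times\cN_2)\big)\times\mathbb Z_5,
\]
and $|\cN|\le5T_k(2^{-\alpha k}+3\cdot2^{-\ell})\le20\,T_k2^{-\mu k}$.

Given $S$, let $k$ be the least multiple of $A$ with $T_k/(k+1)^A\ge S$. Then condition (ii) holds. The ratio $T_k/T_{k-A}$ is bounded, so minimality gives $k=\Theta(\log S)$ and $T_k=S^{1+o(1)}$ as $S\to\infty$. From $S\le T_k\le qA^{(1+\varepsilon/4)k}$ and \eqref{eq:G}, we get $|\mathcal G|\ge\lceil S^{1-\varepsilon}\rceil$ for large $S$. Finally, $k$ and $\ell$ are both of order $\log S$. Hence, for a small enough $\gamma=\gamma(\varepsilon)>0$ and all large $S$,
\[
|\cN|\le S^{1-\gamma},\qquad\lceil S^\gamma\rceil\le2^{\ell/10^6}.
\]
The first inequality is condition (i), and the second permits the required side length. \hfill$\blacksquare$

\end{document}
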